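# Subpolynomial Kernel Evaluation for Clustered Data in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known data structures that evaluate a high-dimensional Gaussian kernel density to relative error in near-linear space take time polynomial in $1/\tau$, where $\tau$ is the smallest density of interest. We remove this polynomial when data and queries come from a mixture of log-concave distributions. The clusters may have any shape and covariance, and they may overlap. For fixed accuracy and confidence, we obtain space $d\,\tau^{-1-o(1)}$ and query time $d\cdot\exp((\log\log\frac1\tau)^{O(1)})$ for one cluster, and query time $d\cdot\exp(\tilde O(\sqrt{\log(1/\tau)}))$ for a fixed number of clusters with weights bounded below. When the clusters have bounded covariance, the whole data structure has size $d\,\tau^{-o(1)}$, which no weighted subset of the data can match. The method uses hashing to localize the query distribution and stores in each bucket a polynomial for the *logarithm* of the density.

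## 1. Introduction

Kernel sums are the basic operation in non-parametric density estimation and classification, and their cost limits the use of these methods on large datasets. Given $P=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/2}$, the *Kernel Density Estimate* (KDE) at $q$ is $\mu=\frac1n\sum_ik(x_i,q)$. The task is to preprocess $P$ so as to return quickly a number $\hat Z$ with
$$\mathbb P\big[\,|\hat Z-\mu|>\epsilon\max\{\mu,\tau\}\,\big]\le\delta. \tag{1}$$
For fixed $\epsilon$ and $\delta$, random sampling (RS) uses $O(1/\tau)$ kernel evaluations. Hashing-Based-Estimators (HBE) reduce this to $\tau^{-1/2-o(1)}$ (Charikar & Siminelakis, 2017), and data-dependent hashing to $\tau^{-0.173-o(1)}$ (Charikar et al., 2020).

Siminelakis, Rong, Bailis, Charikar and Levis (2019) asked how such methods behave away from the worst case. They bounded the variance of RS and HBE on a given dataset, drew queries from the data itself, and built benchmarks out of Gaussian clusters. Their diagnostic picks the better of two estimators. It leaves open how fast a typical query on such data can be answered.

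**Limitations of sampling.** Even one cluster is expensive to sample. Let data and query be drawn from $\mathcal N(0,I_d)$ and put $\tau=e^{-d}$. Almost all queries have density above $\tau$, and RS has relative variance $(4/3)^{d/2}e^{\|q\|^2/6}-1=\tau^{-\Omega(1)}$. Every sketch by weighted data points also has size $\tau^{-\Omega(1)}$ (Section 7.2). Yet the logarithm of the expected density is just $-\|q\|^2/4-\frac d2\log2$. We prove that a version of this simplicity persists for all log-concave clusters.

**Definition 1.** A distribution on $\mathbb R^d$ is *$K$-clustered* if it is a mixture of log-concave densities with all weights at least $1/K$.

Throughout, $\epsilon,\delta\in(0,\frac12)$ and
$$L:=\log\frac1\tau,\qquad \ell:=\log\frac{KL}{\epsilon\delta},\qquad T:=\begin{cases}\exp(O(\ell^{11}))&K=1,\\ \exp\big(O(\ell^{11}\sqrt{L/\epsilon})\big)&K>1.\end{cases}$$
We assume that $\tau$ is sufficiently small and that $\ell=O(L^{1/30})$. Terms $o(1)$ vanish as $\tau\to0$, uniformly over dimensions and distributions. Note that $T=\tau^{-o(1)}$ whenever $K=1$ or $\epsilon\ge L^{-1/4}$.

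**Theorem 1.** *There is $N=d^2\,T\,\tau^{-1-o(1)}$ with the following property. Let $P$ consist of $n\ge N$ independent points from a $K$-clustered distribution, and let $q$ be another independent point from it. There is a data structure that satisfies (1) with query time $dT$ and space $dT\tau^{-1-o(1)}$. If every cluster is known to have covariance at most $\ell\cdot I$, the space is $dT\tau^{-o(1)}$.*

*Preprocessing takes time $\mathrm{poly}(N)$ if $K=1$ or if the data points carry their cluster labels, and time $\exp(\tilde O(N))$ otherwise. The label of the query is never needed.*

### 1.1. Contributions

Theorem 1 rests on three ingredients.

1. **An expansion of the log-density.** The logarithm of the kernel density of a log-concave distribution is close to a polynomial of degree $\ell^{O(1)}$ under any suitably localized log-concave query distribution (Section 4). The query distribution need not be smooth or related to the data.

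2. **Hashing that creates curvature.** A randomized rounding makes the queries in each bucket *strongly* log-concave. Only $\tau^{-1-o(1)}$ buckets matter, whatever the covariance (Section 5).

3. **A diagnostic at query time.** A polynomial fitted to one cluster can be arbitrarily wrong on another. We give a test that detects when it can be trusted, with no separation assumption (Section 6).

The query-time bounds extend to the Laplace kernel and to all other scale mixtures of Gaussians (Section 7.1). To our knowledge, they are the first subpolynomial bounds for the Gaussian kernel in near-linear space for a non-parametric class of high-dimensional data.

The probability in (1) is over $P$, $q$ and the algorithm, so we do not improve the worst-case exponent. The constants are far from practical, and we report no experiments. Polynomial-time preprocessing for unlabeled mixtures remains open.

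## 2. Related Work

**Hashing-Based-Estimators.** Backurs et al. (2019) reduced the space of HBE to about $1/\tau$. The exponent $0.173$ of Charikar et al. (2020) is obtained with space exponent arbitrarily close to one. A later preprint reports exponent about $0.05$ with space about $\tau^{-4.15}$ [TS]. Polylogarithmic dependence on $1/\tau$ is known for kernels with polynomial decay (Backurs et al., 2018), a class that excludes the Gaussian and Laplace kernels.

**Series expansions and core-sets.** The Fast Gauss Transform (Greengard & Strain, 1991) and the polynomial method (Alman et al., 2020) expand the kernel itself. They become expensive once the dimension and the squared diameter are both of order $L$. Core-sets (Phillips & Tai, 2018) and Fourier features (Wagner, 2026; Mahabadi et al., 2026) control additive error, and so give (1) at a cost polynomial in $1/\tau$.

**Polynomial approximation.** Learning by polynomial regression is a standard technique (Kalai et al., 2008), and Gatmiry et al. (2024) fit piecewise polynomials to the score of a Gaussian mixture. Guarantees of the latter kind hold at typical points of the *smoothed* distribution. In the example above those points have norm about $\sqrt{2d}$, whereas the queries have norm about $\sqrt d$.

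Bizeul & Klartag (2025) studied polynomial regression under log-concave measures, and later announced that strongly log-concave measures have the Gaussian rate of approximation. Proofs appear in [GR] and in [LS, Appendix H], which credits an outline by Chandrasekaran et al. Lemma 1 below is the heat-flow estimate behind that result and is not ours. The rate for Lipschitz functions would by itself require degree at least of order $L$ here, which is too large.

**Other borrowed ideas.** Our hash uses the squared-cosine profile that Kindler et al. (2008) used for noise-resistant rounding. Abstaining on unfamiliar inputs follows Goldwasser et al. (2020). Lemma 4 combines two classical tools, Appell polynomials and the iterated Poincaré inequality, and Lemma 7 is a Richardson extrapolation.

## 3. Preliminaries

This section collects the known results that we use.

**Notation.** We count operations on real numbers. For tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. The letter $g$ denotes a standard Gaussian vector, and $c,C$ denote positive absolute constants. We fix
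$$\eta=e^{-100\ell},\quad r=\min\{d,\lceil L^6/\epsilon^2\rceil\}\le e^{6\ell},\quad s=\ell^3,\quad L'=\log\frac1{\eta^2\tau}=(1+o(1))L .$$
Since $\ell\ge\log L$, we may take $\ell$ to exceed any absolute constant.

### 3.1. Log-concave distributions

A density is $\mathrm{SLC}(v)$ if it equals $e^{-\|x\|^2/2v}$ times a log-concave function.

**(F1)** (See Saumard & Wellner, 2014.) Marginals and restrictions to convex sets preserve both log-concavity and $\mathrm{SLC}(v)$. Adding $\sqrt t\,g$ turns $\mathrm{SLC}(v)$ into $\mathrm{SLC}(v+t)$. An $\mathrm{SLC}(v)$ law satisfies the Poincaré inequality $\mathrm{Var}f\le v\,\mathbb E\|\nabla f\|^2$. It also satisfies $\mathbb P[|f-\mathbb Ef|>x]\le2e^{-x^2/2v}$ for $1$-Lipschitz $f$.

**(F2)** (Borell, 1974.) For log-concave $X$, a seminorm $|\cdot|$ and $x\ge1$, we have $\mathbb P[|X|>Cx(\mathbb E|X|^2)^{1/2}]\le e^{-x}$.

**(F3)** (Klartag & Lehec, 2025, in the functional form of Ball, 1988.) A log-concave density on $\mathbb R^j$ with identity covariance is bounded by $C^j$.

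A *frame* for a distribution with covariance $\Sigma$ is a pair $(o,S)$ with $\mathbb E(X-o)(X-o)^\top\preceq S\preceq8\Sigma$. For a log-concave distribution on $\mathbb R^j$, take the mean and four times the covariance of $O(j^2/\eta)$ samples. By (F2) and Chebyshev's inequality in whitened coordinates, these form a frame with probability $1-\eta$. We compute $O(K)$ frames per data structure and condition on their correctness.

### 3.2. Polynomials and regression

**(F4)** (Györfi et al., 2002, Theorem 11.3.) Given $n$ i.i.d. pairs $(X,Y)$ with $|Y|\le B$, let $\hat f$ be the least-squares fit from a linear space $\mathcal F$, truncated to $[-B,B]$. With $f^*=\mathbb E[Y|X]$,
$$\mathbb E\|\hat f-f^*\|_{L^2}^2\le CB^2\frac{(1+\log n)\dim\mathcal F}{n}+8\inf_{p\in\mathcal F}\|p-f^*\|_{L^2}^2 .$$

**Lemma 1.** *Let $\nu$ be $\mathrm{SLC}(v)$ with compact support, let $\psi$ be bounded, and put $P_u\psi(x)=\mathbb E\psi(x+\sqrt u\,g)$ for $u>0$. For each $m$, some polynomial $p$ of degree less than $m$ satisfies*
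$$\|P_u\psi-p\|_{L^2(\nu)}\le(1+u/v)^{-m/2}\sup|\psi| .$$

This lemma, and every other statement not proved in the main text, is proved in the supplementary material.

## 4. Refined bounds for the log-density

We first treat one cluster of data. For a log-concave density $D$ let $\mu_D(q)=\mathbb E_{X\sim D}k(X,q)$. Sections 4–6 prove the following.

**Theorem 2.** *Let $D,Q_1,\dots,Q_K$ be log-concave densities on $\mathbb R^d$. From $N_*=d^2T\tau^{-1-o(1)}$ samples of each, one can build in time $\mathrm{poly}(N_*)$ a data structure such that, for every $a$ and $q\sim Q_a$,*
$$\mathbb P\big[\,|\hat Z-\mu_D(q)|>\epsilon\max\{\mu_D(q),\tau\}\,\big]\le\delta .$$
*It is not told $a$. Its query time is $dT$ and its space is $dT\tau^{-1-o(1)}$, or $dT\tau^{-o(1)}$ if all $Q_a$ are known to have covariance at most $\ell I$.*

### 4.1. Reducing the dimension

A distribution whose kernel density is somewhere non-negligible has few directions of large variance.

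**Lemma 2.** *Let $X$ be log-concave with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and suppose $\mathbb Ek(X,z)\ge e^{-L'}$ for some $z$. Then $\prod_{i\le j}\sqrt{\lambda_i}\le C^je^{L'}$ for all $j$, and $\lambda_j\le CL'/j$ for $j\ge L'+1$.*

Take a frame $(o,S)$ for $D$, move the origin to $o$, and let $\Pi$ project onto the top $r$ eigenvectors of $S$.

**Lemma 3.** *For every $q\in\mathbb R^d$,*
$$\big|\mu_D(q)-e^{-\|q-\Pi q\|^2/2}\mu_D(\Pi q)\big|\le\tfrac{\epsilon}{10}\max\{\mu_D(q),\tau\}.$$

It therefore suffices to estimate $\mu_D(\Pi q)$ with accuracy $\epsilon/2$. Projections of the $Q_a$ are log-concave, so until Section 7 all queries and noise vectors lie in the range of $\Pi$, which we identify with $\mathbb R^r$.

### 4.2. Derivatives

**Lemma 4.** *Let $U$ be $\mathrm{SLC}(v)$, let $\psi(U)$ be square integrable, and put $\Psi(\theta)=\mathbb E[\psi(U)e^{\langle\theta,U\rangle}]/\mathbb E e^{\langle\theta,U\rangle}$. Then $\|\nabla^j\Psi(0)\|\le j!\,v^{j/2}\sqrt{\mathrm{Var}\,\psi(U)}$ for $j\ge1$.*

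On $\mathbb R^r$ define $F=\log\mu_D$ and $G=\sqrt{-2F}$. Let $\pi_y$ be the density proportional to $k(x,y)D(x)$, which is $\mathrm{SLC}(1)$. Write $\bar x(y)$ and $\Sigma(y)$ for the mean and covariance of $\Pi X$ under $\pi_y$. Differentiation and (F1) give
$$\nabla F=\bar x(y)-y,\qquad\nabla\bar x=\Sigma(y),\qquad0\preceq\Sigma(y)\preceq I. \tag{2}$$

**Lemma 5.** *At every $y\in\mathbb R^r$:*

*(a) $\|\nabla F\|^2+\operatorname{tr}\Sigma(y)\le G^2$. In particular, $G$ is $1$-Lipschitz.*

*(b) $\|\nabla^jF\|\le j!\sqrt r$ for $j\ge2$.*

*(c) $|\Delta^2F|\le4\operatorname{tr}\Sigma(y)$, where $\Delta$ is the Laplacian.*

### 4.3. Polynomials of polylogarithmic degree

Lemma 5 guarantees convergence of the Taylor series of $F$ only within distance one, and two typical queries are much farther apart. We instead fit local polynomials around a noisy copy of the query and average over the noise.

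**Theorem 3.** *Let $\nu$ be $\mathrm{SLC}(2s^2)$ and supported on a cube of side $4s$ and dimension at most $r$. Let $\sigma,\zeta\le1\le B$, with $B,1/\sigma,1/\zeta\le e^{O(\ell)}$. Suppose that $\|\nabla^jf\|\le B\,j!\,\sigma^{-j}$ on the cube for all $j\ge0$. Then some polynomial $p$ of degree $O(\ell^{10}/\sigma^2)$ has $\|f-p\|_{L^2(\nu)}\le\zeta$.*

*Proof.* Center the cube at the origin and use its axes. Put $J=\lceil\log_2(2B/\zeta)\rceil=O(\ell)$ and $u=(\sigma/2J)^2$. Let $X\sim\nu$ and $Y=X+\sqrt u\,g$. For each $y$, choose $p_y(x)=\sum_{|\alpha|<J}c_\alpha(y)x^\alpha$ so that
$$\mathbb E[\partial^\alpha(f-p_y)(X)\mid Y=y]=0\qquad\text{for all }|\alpha|<J .$$
This system is triangular and can be solved from the top degree down. Given $Y=y$, the law of $X$ is $\mathrm{SLC}(u)$. Applying the Poincaré inequality $J$ times gives
$$\mathbb E[(f-p_y)^2\mid Y=y]\le u^J(BJ!\sigma^{-J})^2\le B^24^{-J}\le\zeta^2/4 .$$
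By Jensen's inequality, $f$ is within $\zeta/2$ in $L^2(\nu)$ of
$$\mathbb E[p_Y(x)\mid X=x]=\sum_{|\alpha|<J}x^\alpha\,P_uc_\alpha(x). \tag{3}$$

Next we bound the coefficients. Let $M_j$ be the maximum of $|\partial^\alpha p_y|$ over the cube and over $|\alpha|=j$. Such a derivative has conditional mean at most $B(J/\sigma)^J$ in absolute value, and it varies by at most $4srM_{j+1}$ on the cube. Since $M_J=0$, all $M_j$, and hence all $|c_\alpha(y)|$, are at most $B(4srJ/\sigma)^J=e^{O(\ell^2)}$.

The sum (3) has at most $(r+1)^J$ terms, and $|x^\alpha|\le(2s)^J$. Replacing each $P_uc_\alpha$ by the polynomial from Lemma 1 therefore costs at most $e^{O(\ell^2)}(1+u/2s^2)^{-m/2}$ in total. This is at most $\zeta/2$ for some $m=O(s^2\ell^2/u)=O(\ell^{10}/\sigma^2)$. The resulting polynomial has degree less than $m+J$. □

These polynomials form a space of dimension $\exp(O(\ell^{11}/\sigma^2))$, so (F4) gives the following.

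**Corollary 1.** *In the setting of Theorem 3, truncated polynomial regression on $\exp(O(\ell^{11}/\sigma^2))$ or more i.i.d. pairs $(X,Y)$, with $X\sim\nu$ and $|Y|\le B$, returns $\hat f$ with*
$$\mathbb E\|\hat f-f\|_{L^2(\nu)}^2=O\big(\zeta^2+\|\mathbb E[Y|X]-f\|_{L^2(\nu)}^2\big).$$

## 5. Hashing and regression

### 5.1. A hashing scheme that creates curvature

Let $Q$ be log-concave on $\mathbb R^r$ with frame $(o_Q,S_Q)$. Let $z_1,\dots,z_r$ be the coordinates of $(q-o_Q)/s$ in the eigenbasis of $S_Q$, in order of decreasing eigenvalue. The hash $h(q)\in\mathbb Z^r$ rounds them independently, with fresh randomness at each call:
$$\mathbb P[h_i=j]=\cos^2\!\big(\tfrac\pi2(z_i-j)\big)\qquad\text{for integers $j$ with }|z_i-j|<1 .$$
These probabilities sum to one, and the logarithm of each has second derivative at most $-1$ in $z_i$. Hence **any** log-concave query distribution, conditioned on a bucket $h$, is $\mathrm{SLC}(s^2)$ and supported on a cube of side $2s$.

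Let $\mathcal B_h$ be the concentric cube of side $4s$. For $q$ in bucket $h$ and $t\le\frac14$,
$$\mathbb P[q+\sqrt t\,g\notin\mathcal B_h]\le2re^{-2s^2}\le\eta/r. \tag{4}$$

Call $q$ *live* if $\mu_D(q)\ge\eta\tau$, that is, if $G(q)\le G_0:=\sqrt{2\log(1/\eta\tau)}$. Zero is a correct answer to any query that is not live.

**Lemma 6.** *There is $V=\tau^{-1-o(1)}$ such that, if $q\sim Q$ is live with probability at least $\eta$, some set of at most $V$ buckets contains $h(q)$ with probability $1-3\eta$. If $Q$ has covariance at most $\ell I$, one can take $V=\tau^{-o(1)}$.*

### 5.2. Fitting the buckets

Put $\gamma=\ell^4$ and $B=e^{8\ell}$. Let $N_0=\exp(O(\ell^{11}))$ be at least $1/\eta$ and at least twice the sample size in Corollary 1 for $\sigma=1$, $\zeta=\eta$. The noise level $t$ below is needed only in Section 6.

**Algorithm 1** Hash-and-Regress

**Input:** samples from $D$ and $Q$, noise level $t\in[0,\frac14]$.

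1. Let $\hat\mu$ be the KDE of $n_0=\lceil\eta^{-3}e^{(G_0+7\gamma)^2/2}\rceil=\tau^{-1-o(1)}$ fresh points from $D$.
2. Compute a frame for $Q$, then hash $\lceil4VN_0/\eta\rceil$ fresh points from $Q$.
3. Discard buckets with fewer than $N_0$ points. In each other bucket $h$, take the first points $q_1,\dots,q_{N_0}$ and do the following.
   - Discard the bucket if $\hat\mu(q_1)<e^{-(G_0+3\gamma)^2/2}$.
   - Otherwise put $y_i=q_i+\sqrt t\,g_i$ and keep those $y_i$ that lie in $\mathcal B_h$.
   - Regress $\max\{\log\hat\mu(y_i),-B\}$ on $y_i$ and store the fit $\hat F_h$.

At most $5V/\eta$ buckets are stored, in a search tree.

**Theorem 4.** *Let $q\sim Q$ be fresh, $h=h(q)$ and $y=q+\sqrt t\,g$. Then*

*(A) $\mathbb P[q\text{ is live and }h\text{ is not stored}]=O(\eta)$;*

*(B) $\mathbb P[h\text{ is stored and }|\hat F_h(y)-F(y)|>\eta^{1/4}]\le\eta^{1/4}$.*

*Proof of Theorem 2 for $K=1$.* Run Algorithm 1 with $t=0$. Return $e^{\hat F_h(q)}$ if $h=h(q)$ is stored, and zero otherwise. By Theorem 4 this has accuracy $\epsilon/2$, except with probability $O(\eta^{1/4})\le\delta$. A query costs $O(dr)$ for the projection and $T$ for hashing and evaluating one polynomial. The space is $O(dr)+VT$. □

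## 6. Queries from several clusters

With several query distributions we must decide whose polynomials to trust. We can compare the distributions once noise of variance $t$ is added, at cost $\exp(O(\ell^{11}/t))$. Noise changes the log-density by as much as $tL$, so using it directly forces $t\lesssim1/L$ and loses the entire gain. One step of extrapolation allows $t\approx L^{-1/2}$, independently of the dimension.

### 6.1. Extrapolation from noisy queries

**Lemma 7.** *Fix $q\in\mathbb R^r$. Let $A_t=F(q+\sqrt t\,g)+t\|g\|^2/2$ and $\phi(t)=\mathbb EA_t$. For $t\le\frac18$,*
$$|F(q)-2\phi(t)+\phi(2t)|\le4t^2|F(q)| .$$
*For $t\le\frac14$, $\mathrm{Var}A_t\le|F(q)|+r$.*

*Proof.* Write $y=q+\sqrt t\,g$. The heat equation and (2) give $\phi'=\frac12\mathbb E\operatorname{tr}\Sigma(y)\ge0$ and $\phi''=\frac14\mathbb E\Delta^2F(y)$. By Lemma 5, $|\phi''|\le2\phi'$ and $\phi'(0)\le|F(q)|$. Hence $|\phi''|\le2e^{4t}|F(q)|$ on $[0,2t]$. Since $\phi(0)=F(q)$, the first claim follows.

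The gradient of $A_t$ in $g$ is $\sqrt t(\bar x(y)-q)$, and $\|\bar x(y)-q\|\le G(q)+\sqrt t\|g\|$ by (2) and Lemma 5(a). The Gaussian Poincaré inequality gives $\mathrm{Var}A_t\le4t|F(q)|+2t^2r$. □

Put $t_0=\sqrt{\epsilon/200L}$. Everything in Section 6.2 is done separately for $t=t_0$ and $t=2t_0$.

### 6.2. A diagnostic at query time

**Lemma 8.** *Let $q$ follow a log-concave distribution conditioned on a bucket, and let $\rho$ be the density of $q+\sqrt t\,g$. From $N_1=\exp(O(\ell^{11}/t))$ samples one can compute, in time $\mathrm{poly}(N_1)$, a probability density $\hat\rho$ with $\mathbb E\|\hat\rho-\rho\|_1=O(\eta)$. Its size and evaluation time are $\exp(O(\ell^{11}/t))$.*

For each $a$, run Algorithm 1 on $Q_a$, and call its hash $h_a$. For $q\sim Q_b$ let $f_b(h,y)$ be the joint density of $(h_a(q),\,q+\sqrt t\,g)$; we suppress its dependence on $a$.

To estimate $f_b$, hash $N_2=\lceil5VN_1/\eta^3\rceil$ fresh points from $Q_b$ with $h_a$. If a stored bucket receives at least $N_1$ of them, let $\hat f_b(h,\cdot)$ be its empirical frequency times the density from Lemma 8. Otherwise put $\hat f_b(h,\cdot)=0$. Over the stored buckets, the frequencies have total expected error at most $\sqrt{5V/(\eta N_2)}\le\eta$, and those set to zero have total frequency at most $\eta^2$. Thus
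$$\mathbb E\sum_{h\text{ stored}}\int|\hat f_b(h,y)-f_b(h,y)|\,dy=O(\eta). \tag{5}$$

On input $(q,y)$, *specialist $a$* computes $h=h_a(q)$. It answers $\hat F_h(y)$ if $h$ is stored and
$$\hat f_b(h,y)\le\eta^{-1/8}\hat f_a(h,y)\quad\text{for all }b. \tag{6}$$
Otherwise it abstains. An answer is *wrong* if it differs from $F(y)$ by more than $\eta^{1/4}$.

**Lemma 9.** *Let $q\sim Q_b$ and $y=q+\sqrt t\,g$. Each specialist answers wrongly with probability $O(\eta^{1/8})$. The probability that $q$ is live and specialist $b$ abstains is $O(K\eta^{1/8})$.*

*Proof.* Let $W$ be the set of pairs $(h,y)$ on which specialist $a$ answers wrongly. Integrals below include the sum over stored $h$. By (5), (6) and Theorem 4(B),
$$\mathbb E\!\int_Wf_b\le O(\eta)+\eta^{-1/8}\,\mathbb E\!\int_W\hat f_a\le O(\eta^{7/8})+\eta^{-1/8}\eta^{1/4}.$$
For the second claim consider specialist $b$. The set where $\hat f_{b'}>\eta^{-1/8}\hat f_b$ has $\hat f_b$-mass at most $\eta^{1/8}$, because $\hat f_{b'}$ has mass at most one. Sum over $b'$ and apply (5) and Theorem 4(A). □

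### 6.3. The query procedure

**Algorithm 2** Query

**Input:** $q\in\mathbb R^r$.

1. For each $t\in\{t_0,2t_0\}$, draw $M=\lceil e^{10\ell}\rceil$ independent points $y=q+\sqrt t\,g$.
2. Pass each $(q,y)$ to all specialists and take the first answer. If some $y$ gets none, **return** $0$.
3. Let $\hat\phi(t)$ be the average of $\text{answer}+t\|g\|^2/2$ over the $M$ points.
4. **Return** $e^{\tilde F}$, where $\tilde F=2\hat\phi(t_0)-\hat\phi(2t_0)$.

*Proof of Theorem 2 for $K>1$.* By Lemma 9, except with probability $O(MK\eta^{1/8})\le\delta/4$, no answer is wrong and Step 2 returns zero only if $q$ is not live.

Suppose that Step 4 is reached, and write $F=F(q)$. If all answers were exact, Lemma 7 would bound the bias of $\tilde F$ by $\epsilon|F|/50L$ and its variance by $5(|F|+r)/M$. By Chebyshev's inequality, its deviation from its mean would exceed $\frac\epsilon{100}(1+|F|/L)$ with probability at most $\delta/2$. Inexact answers add at most $3\eta^{1/4}$. Outside these failure events,
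$$|\tilde F-F|\le\tfrac\epsilon{25}(1+|F|/L).$$
If $|F|\le2L$, the output has relative error at most $\epsilon/2$. If $|F|>2L$, both $e^F$ and $e^{\tilde F}$ are at most $2\tau^2\le\epsilon\tau/2$.

After the projection, a query takes time $MK^2\exp(O(\ell^{11}/t_0))\le T$. The space is $O(dr)+VT$. □

## 7. Sketching the dataset

*Proof of Theorem 1.* Let the mixture be $\sum_bw_bD_b$, and put $\bar\mu=\sum_bw_b\mu_{D_b}(q)$. Since $k\le1$, Chebyshev's inequality shows that the KDE $\mu'$ of $n'$ independent points satisfies
$$\mathbb P\big[|\mu'-\bar\mu|>\tfrac\epsilon{20}\max\{\bar\mu,\tau\}\big]\le\frac{400}{n'\epsilon^2\tau}. \tag{7}$$

*With labels.* Apply Theorem 2 to each $D_b$, with the clusters as the query distributions, accuracy $\epsilon/20$ and failure probability $\delta^2/400K$. This changes $\ell$ by a constant factor. Except with probability $o(\delta^2)$, the first $N'=4KN_*$ points supply each cluster with disjoint samples for its two roles, and their label frequencies satisfy $\hat w_b=(1\pm\epsilon/20)w_b$.

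Return $\hat Z=\sum_b\hat w_b\hat Z_b$. When all parts succeed, $|\hat Z-\bar\mu|\le\frac\epsilon6\max\{\bar\mu,\tau\}$. By (7), $\hat Z$ satisfies (1) with accuracy $\epsilon/4$ and failure probability $\delta^2/100$. This holds both for $\mu$ and for the KDE $\mu'$ of the next $N'$ points of $P$.

*Without labels.* Build the structure for each of the $K^{N'}$ labelings of the first $N'$ points, skipping those with a nonempty cluster that is too small. The bounds on space and query time hold for every labeling. Use $O(N'\log K/\delta^2)$ further points of $P$ as test queries. Keep the structure that least often misses $\mu'$ by more than $\frac\epsilon4\max\{\mu',\tau\}$.

By Markov's inequality, the true labeling has miss rate at most $\delta/10$ with probability $1-\delta/10$. By Hoeffding's inequality and a union bound over labelings, the selected structure then has miss rate at most $\delta/2$ with overall probability $1-\delta/5$. Applying (7) to $\mu$ and $\mu'$ gives (1). □

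### 7.1. Other kernels

Let $\kappa(x,y)=\int_0^1e^{-\beta(v)\|x-y\|^2}dv$ for a given non-decreasing $\beta\ge0$. Every continuous radial kernel with $\kappa(x,x)=1$ that is positive definite in all dimensions has this form (Schoenberg, 1938). The Laplace kernel is an example.

**Corollary 2.** *Theorem 1, apart from its clause on bounded covariance, holds for $\kappa$.*

*Proof.* Put $\epsilon'=\epsilon/10$ and $v_i=(1+\epsilon')^{i-m}$ for $0\le i\le m$, with $m=O(L/\epsilon)$ chosen so that $v_1\le\epsilon'\tau$. Let $\tilde\kappa=\sum_{i=1}^m(v_i-v_{i-1})e^{-\beta(v_i)\|x-y\|^2}$. The integrand is non-increasing in $v$, so $\tilde\kappa\le\kappa\le(1+\epsilon')\tilde\kappa+v_1$. Rescaling preserves Definition 1. Apply Theorem 1 to each non-constant term, with accuracy $\epsilon'$ and failure probability $\delta/m$. □

### 7.2. Comparison with weighted subsets

Core-sets and the Hashing-Based-Sketch of Siminelakis et al. (2019) are weighted subsets of $P$. For $D=\mathcal N(0,I_d)$, $\tau=e^{-d}$ and fixed $\epsilon,\delta$, Theorem 1 gives a sketch of size $\tau^{-o(1)}$. If $n=\tau^{-O(1)}$, all data points have norm $O(\sqrt d)$ with high probability. The next statement and (7) then show that a weighted subset needs $\tau^{-\Omega(1)}$ points.

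**Proposition 1.** *For every $A$ there is $c_A>0$ with the following property. Let $f=\sum_{i\le m}u_ik(x_i,\cdot)$ with $u_i>0$, $\|x_i\|\le A\sqrt d$ and $m\le e^{c_Ad}$. Then for $q\sim D=\mathcal N(0,I_d)$, the ratio $f(q)/\mu_D(q)$ lies in $[\frac12,2]$ with probability tending to zero as $d\to\infty$.*

*Proof.* Write $q=\xi\theta$ with $\xi=\|q\|$. Since $\mu_D(q)=2^{-d/2}e^{-\xi^2/4}$,
$$\partial_\xi\log(f/\mu_D)\le\max_i\langle x_i,\theta\rangle-\xi/2 .$$
The maximum exceeds $\sqrt d/8$ with probability at most $me^{-d/128A^2}$. Otherwise the derivative is at most $-\sqrt d/8$ for all $\xi\ge\sqrt d/2$, so the admissible $\xi$ in that range form an interval of length $O(d^{-1/2})$. Finally, $\xi$ is independent of $\theta$, has density $O(1)$, and is at least $\sqrt d/2$ with probability tending to one. □

## References

Alman, J., Chu, T., Schild, A., and Song, Z. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.

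Backurs, A., Charikar, M., Indyk, P., and Siminelakis, P. Efficient density evaluation for smooth kernels. *FOCS*, 2018.

Backurs, A., Indyk, P., and Wagner, T. Space and time efficient kernel density estimation in high dimensions. *NeurIPS*, 2019.

Ball, K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.

Bizeul, P. and Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

Charikar, M. and Siminelakis, P. Hashing-Based-Estimators for kernel density in high dimensions. *FOCS*, 2017.

Charikar, M., Kapralov, M., Nouri, N., and Siminelakis, P. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.

Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv preprint, 2024.

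Goldwasser, S., Kalai, A. T., Kalai, Y., and Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

Greengard, L. and Strain, J. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 1991.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Kalai, A. T., Klivans, A., Mansour, Y., and Servedio, R. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

Mahabadi, S., Silwal, S., and Wagner, T. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

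Phillips, J. M. and Tai, W. M. Near-optimal coresets of kernel density estimates. *SoCG*, 2018.

Saumard, A. and Wellner, J. A. Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 2014.

Schoenberg, I. J. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

Siminelakis, P., Rong, K., Bailis, P., Charikar, M., and Levis, P. Rehashing kernel evaluation in high dimensions. *ICML*, 2019.

Wagner, T. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.

[GR] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[LS] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

[TS] Faster kernel density estimation via hashing based time-space tradeoffs. Preprint, 2025.

# Supplementary material

**Outline.** Section A proves the analytic lemmas, Section B the bounds on dimension and number of buckets, and Section C the guarantees for regression.

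## A. Analytic estimates

*Proof of Lemma 1.* Let $\varphi$ be $P_u\psi$ minus its $L^2(\nu)$ projection onto polynomials of degree less than $m$. It is smooth and bounded on the support of $\nu$, and we may assume $\varphi\ne0$. Let $\rho_t$ be the density of $X+\sqrt t\,g$ for $X\sim\nu$, and put
$$\varphi_t(y)=\mathbb E[\varphi(X)\mid X+\sqrt t\,g=y],\qquad W(t)=\int\varphi_t^2\rho_t .$$
Then $0<W(t)\le\|\varphi\|^2$, and $\|\varphi\|^2=\langle\varphi,P_u\psi\rangle\le\sqrt{W(u)}\sup|\psi|$. It suffices to show that $W(u)\le(1+u/v)^{-m}\|\varphi\|^2$.

Klartag & Putterman (2021, Proposition 2.3 and the proof of Theorem 2.4) show that $R=-W'/W$ satisfies
$$R=\frac1W\int\|\nabla\varphi_t\|^2\rho_t,\qquad R'\le\frac1W\int\langle\nabla^2\log\rho_t\,\nabla\varphi_t,\nabla\varphi_t\rangle\,\rho_t .$$
Since $\rho_t$ is $\mathrm{SLC}(v+t)$, we get $R'\le-R/(v+t)$. Thus $(v+t)R(t)$ is non-increasing. If it ever took a value $\lambda<m$, we would have $W(t)=\Omega(t^{-\lambda})$ as $t\to\infty$.

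On the other hand, with $e_t(x)=\exp(\langle x,g\rangle/\sqrt t-\|x\|^2/2t)$,
$$W(t)=\mathbb E_g\frac{(\int\varphi\,e_t\,d\nu)^2}{\int e_t\,d\nu}.$$
Expand $e_t$ in powers of $t^{-1/2}$. The first $m$ coefficients are polynomials in $x$ of degree less than $m$, so they are orthogonal to $\varphi$. By compactness of the support, for $t\ge1$ the fraction is at most $t^{-m}C'e^{C'\|g\|}$, with $C'$ independent of $t$ and $g$. Hence $W(t)=O(t^{-m})$. It follows that $R(t)\ge m/(v+t)$ for all $t>0$, and integrating over $(0,u]$ finishes the proof. □

*Proof of Lemma 4.* Let $E_\theta(x)=e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,U\rangle}$. For a symmetric $j$-tensor $H$, put $p(x)=\langle H,\nabla_\theta^jE_\theta(x)\rangle|_{\theta=0}$. We have $\nabla_x^iE_\theta=\theta^{\otimes i}E_\theta$ and $\mathbb EE_\theta(U)=1$. Therefore $\mathbb E\nabla^ip(U)=0$ for $0\le i<j$, and $\nabla^jp=j!H$. Applying the Poincaré inequality $j$ times gives $\mathbb Ep(U)^2\le v^j(j!)^2\|H\|^2$. Since $\langle H,\nabla^j\Psi(0)\rangle=\mathrm{Cov}(\psi(U),p(U))$, the Cauchy–Schwarz inequality concludes the proof. □

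*Proof of Lemma 5.* (a) By (2) and Jensen's inequality,
$$\|\nabla F\|^2+\operatorname{tr}\Sigma(y)\le\mathbb E_{\pi_y}\|X-y\|^2\le2\log\mathbb E_{\pi_y}\frac1{k(X,y)}=G^2 .$$
Also $\nabla G=-\nabla F/G$.

(b) The case $j=2$ follows from (2). For $j\ge3$ we have $\nabla^jF=\nabla^{j-1}\bar x$. Moving $y$ by $\theta$ tilts $\pi_y$ by $e^{\langle\theta,\Pi X\rangle}$. Apply Lemma 4 with $v=1$ to each of the $r$ coordinates of $\bar x$.

(c) Let $U=\Pi X-\bar x(y)$ under $\pi_y$. The fourth derivatives of $F$ are the fourth cumulants of $U$, so $\Delta^2F=\mathrm{Var}\|U\|^2-2\|\Sigma(y)\|^2$. The first term is at most $4\operatorname{tr}\Sigma(y)$ by the Poincaré inequality, and $\|\Sigma(y)\|^2\le\operatorname{tr}\Sigma(y)$ by (2). □

## B. Dimension and buckets

*Proof of Lemma 2.* Project onto the top $j$ eigenvectors, which can only increase $k(X,z)$. By (F3) the projected density is at most $C^j/\prod_{i\le j}\sqrt{\lambda_i}$. Integrating the kernel against this bound gives the first claim.

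A ball of radius $\sqrt{cj}$ in $\mathbb R^j$ has volume at most $(2\pi ec)^{j/2}$. For small enough $c$, (F3) shows that the whitened projection of $X-z$ has squared norm at least $cj$, except with probability $e^{-j}$. Hence $e^{-L'}\le e^{-j}+e^{-cj\lambda_j/2}$. For $j\ge L'+1$ this gives $cj\lambda_j/2\le L'+1$. □

*Proof of Lemma 3.* The claim is immediate if $r=d$ or if $\mu_D<e^{-L'}$ everywhere. Otherwise put $q_\perp=q-\Pi q$. Lemma 2 and the definition of a frame give $\mathbb E\langle X,q_\perp\rangle^2=O(L/r)\|q_\perp\|^2$. By (F2), except with probability $\tau^2$,
$$|\langle X,q_\perp\rangle|\le O(\epsilon L^{-3/2})\|q_\perp\| . \tag{8}$$
Let $k'(X)=e^{-\|q_\perp\|^2/2}k(X,\Pi q)$. Then $k(X,q)=k'(X)e^{\langle X,q_\perp\rangle}$, and both $k$ and $k'$ lie in $[0,1]$.

Suppose that (8) holds. If $\|q_\perp\|\le L$, the ratio $k'/k$ is $1\pm o(\epsilon)$. If $\|q_\perp\|>L$, both $k$ and $k'$ are at most $\tau^2$. So their expectations differ by at most $o(\epsilon)\mu_D(q)+2\tau^2$, and $\tau=o(\epsilon)$. □

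*Proof of Lemma 6.* For independent $X\sim D$ and $q\sim Q$ we have $\mathbb Ek(\Pi X,q)\ge\mathbb Ek(X,q)\ge\eta^2\tau$. So Lemma 2 applies to $Q$. Let $j$ be the number of its eigenvalues above $\ell$. The lemma gives
$$j=O(L/\log\ell)=o(L),\qquad\sum_{i>j}\lambda_i\le(L'+1)\ell+CL'(1+\log r)=O(L\ell).$$
The frame satisfies $\mathbb Ez_i^2\le8\lambda_i/s^2$. By (F2) and a union bound, with probability $1-2\eta$,
$$|z_i|\le O(\ell)\sqrt{\lambda_i}/s\le\sqrt{\lambda_i}/\ell\ \text{ for all }i,\qquad\sum_{i>j}z_i^2=O(L/\ell^3).$$
On this event, the first $j$ coordinates of $h$ take at most $\prod_{i\le j}4\sqrt{\lambda_i}\le(4C)^je^{L'}=\tau^{-1-o(1)}$ values.

For $i>j$ we have $|z_i|<1$. So $h_i\in\{-1,0,1\}$, and $h_i\ne0$ with probability at most $3z_i^2$. By the Chernoff bound, only $O(L/\ell^3)$ of these coordinates are non-zero, except with probability $\eta$. This allows $(2r+1)^{O(L/\ell^3)}=e^{O(L/\ell^2)}=\tau^{-o(1)}$ patterns. If the covariance is at most $\ell I$, then $j=0$ and only this last factor remains. □

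## C. Regression

*Proof of Theorem 4.* Given their hash values, the training queries in bucket $h$ are i.i.d. from $Q$ conditioned on $h$. Let $\bar G_h$ be the mean of $G$ under this law. By Lemma 5(a) and (F1), a point of the bucket satisfies
$$|G-\bar G_h|\le\gamma\quad\text{except with probability }2e^{-\ell^2/2}\le\eta. \tag{9}$$

**Part (A).** We may assume that $q$ is live with probability at least $\eta$. Among the buckets from Lemma 6, those of mass below $\eta/V$ have total mass at most $\eta$. Each of the others receives $N_0$ training points, except with probability $e^{-N_0}\le\eta$.

If $\bar G_h>G_0+\gamma$, a query in $h$ is live with probability at most $\eta$. Otherwise $G(q_1)\le G_0+2\gamma$ with probability $1-\eta$. In that case Chebyshev's inequality gives $\hat\mu(q_1)\ge\mu_D(q_1)/2$ with probability $1-\eta$, and the bucket is stored.

**Part (B).** Fix a bucket with at least $N_0$ points. If $\bar G_h>G_0+5\gamma$, then (9) and Markov's inequality show that it is stored with probability at most $\eta+e^{-\gamma^2/2}\le2\eta$.

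So assume $\bar G_h\le G_0+5\gamma$. On $\mathcal B_h$ we have $G\le\bar G_h+4s\sqrt r$. By Lemma 5, $F$ satisfies the hypothesis of Theorem 3 there, with $\sigma=1$ and $B=e^{8\ell}$.

We next show that the regression labels are accurate. For a training query $q$ and $y=q+\sqrt t\,g$, write
$$k(X,y)=e^{-t\|g\|^2/2}w(X),\qquad w(X)=k(X,q)\,e^{\sqrt t\langle g,X-q\rangle}.$$
Since $t\le\frac14$,
$$\mathbb E_g\mathbb E_Xw^2\le\mathbb E_Xk(X,q)^{2-4t}\le\mu_D(q).$$
Jensen's inequality under $\pi_q$ gives $\mathbb E_Xw\ge\mu_D(q)e^{\sqrt t\langle g,\nabla F(q)\rangle}$, and $\|\nabla F(q)\|\le G(q)$. Thus, with probability $1-2\eta$ over $g$,
$$\frac{\mathbb E_Xk(X,y)^2}{\mu_D(y)^2}\le\frac1\eta\exp\Big(\frac{G(q)^2}2+G(q)\sqrt{2\log(1/\eta)}\Big)\le e^{(G(q)+\gamma)^2/2}.$$
By (9), the right side is at most $\eta^3n_0$ with probability $1-\eta$. Chebyshev's inequality now gives $|\log\hat\mu(y)-F(y)|\le2\eta$ with overall probability $1-O(\eta)$. By (4), this remains true conditioned on $y\in\mathcal B_h$. On that cube both $F$ and the labels lie in $[-B,0]$, so their mean squared difference is $O(\eta B^2)$.

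With probability $1-O(\eta)$, at least $N_0/2$ of the $y_i$ lie in $\mathcal B_h$. Given $\hat\mu$, the retained pairs are i.i.d., and $y_i$ is $\mathrm{SLC}(s^2+t)$ on $\mathcal B_h$. Corollary 1, averaged over $\hat\mu$, gives $\mathbb E\|\hat F_h-F\|_{L^2}^2=O(\eta B^2)$. By Markov's inequality and (4), the probability in (B) is $O(\eta^{1/2}B^2)=O(e^{-34\ell})\le\eta^{1/4}$. □

*Proof of Lemma 8.* Use the axes of $\mathcal B_h$ and let $y=q+\sqrt t\,g$. We estimate the law of each coordinate $y_i$ given the earlier coordinates $y_{<i}$. Split each side of the cube into $J=e^{O(\ell)}$ intervals of length at most $\eta\sqrt t/r$. For each interval $I$ put
$$f_{i,I}(y_{<i})=\mathbb P[y_i\in I\mid y_{<i}]=\mathbb E[\psi(q_{<i})\mid y_{<i}],\qquad\psi(q_{<i})=\mathbb P[y_i\in I\mid q_{<i}].$$
Given $y_{<i}$, the vector $q_{<i}$ is $\mathrm{SLC}(t)$, and moving $y_{<i}$ by $x$ tilts its law by $\theta=x/t$. Since $0\le\psi\le1$, Lemma 4 gives $\|\nabla^jf_{i,I}\|\le j!\,t^{-j/2}$.

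Regress the indicator of $y_i\in I$ on $y_{<i}$, using the samples whose first $i-1$ coordinates lie in the cube. For $i=1$ this is an empirical frequency. By (4), at least half the samples are used, except with probability $O(\eta/r)$. Corollary 1, with $B=1$, $\sigma=\sqrt t$ and $\zeta=\eta/(rJ)$, bounds the expected absolute error by $O(\eta/(rJ))$.

Replace negative estimates by zero, normalize over $I$, and spread each mass uniformly over its interval. Use the uniform density if all estimates vanish or if $y_{<i}$ is outside the cube. On average over $y_{<i}$, the $L^1$ error of this conditional density has three sources, each $O(\eta/r)$:

- The estimates contribute $J\cdot O(\eta/(rJ))$. Normalization at most doubles this and adds the mass outside the cube.
- The mass outside the cube is bounded by (4).
- The true conditional density is a mixture of Gaussians of variance $t$, so its derivative has $L^1$ norm at most $t^{-1/2}$. Averaging it over the intervals costs at most $\eta/r$.

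Let $\hat\rho$ be the product of the $r$ estimated conditional densities. Replacing the true conditionals one at a time, starting from the last, bounds $\|\hat\rho-\rho\|_1$ by the sum of their average errors, which is $O(\eta)$ in expectation. The density $\hat\rho$ is described by $rJ$ polynomials, each with $\exp(O(\ell^{11}/t))$ coefficients. □
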